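\documentclass[11pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Multivariate CARMA processes as sums of Ornstein-Uhlenbeck processes: existence and the sharp bound on the number of summands}
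\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which $d$-dimensional continuous-time ARMA (MCARMA) processes are, path by path, finite sums of $d$-dimensional Ornstein-Uhlenbeck processes. We assume that the driving L\'evy process is non-degenerate and that the initial state lies in the controllable subspace. The latter is automatic for causal stationary processes and for irreducible models. A sum of complex-valued processes exists if and only if no pole of the transfer function has order greater than $d$. A sum of real-valued processes exists if and only if, in addition, no non-real pole has order greater than $d/2$. This replaces the sufficient condition of Fasen-Hartmann and Scholz~\cite{FS}, a complete set of regular right solvents, by an exact one. Moreover, for all $p$, $q$ and $d$, and in both the real and the complex case, we compute the largest number of summands that a decomposable MCARMA$(p,q)$ process can require. It never exceeds $4p-2$, and it equals $4p-2$ if $p\ge2$ and $d\ge 8p-4$. Finally, we characterize the irreducible models for which $p$ summands suffice.
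\end{abstract}

\noindent\emph{Keywords:} bin packing, Jordan block, matrix polynomial, MCARMA process, minimal realization, Ornstein-Uhlenbeck process, rational matrix function, right solvent.

\section{Introduction}

Multivariate continuous-time ARMA (MCARMA) processes, introduced by Marquardt and Stelzer~\cite{MS}, are L\'evy-driven linear models with a rational transfer function. Let $L=(L(t))_{t\ge0}$ be an $\R^m$-valued L\'evy process, let $p>q\ge0$ be integers, and let
\[
A(\lambda)=I_d\lambda^p+A_1\lambda^{p-1}+\ldots+A_p,\qquad B(\lambda)=B_0\lambda^q+\ldots+B_q
\]
have coefficients $A_j\in\R^{d\times d}$ and $B_j\in\R^{d\times m}$ with $B_0\ne0$. The transfer function is $F(\lambda):=A(\lambda)^{-1}B(\lambda)$, and we write $\sum_{j\ge1}\beta_j\lambda^{-j}$ for its expansion at infinity. Set
\[
A^*:=\begin{pmatrix}0&I_d&&\\ \vdots&&\ddots&\\ 0&&&I_d\\ -A_p&-A_{p-1}&\cdots&-A_1\end{pmatrix},\qquad
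B^*:=\begin{pmatrix}\beta_1\\ \vdots\\ \beta_p\end{pmatrix},\qquad C^*:=(I_d,0,\ldots,0).
\]
An MCARMA$(p,q)$ process $Y$, formally a solution of $A(D)Y=B(D)DL$ with $D=\dif/\dif t$, is defined by
\begin{equation}\label{ss}
Y(t)=C^*X(t),\qquad \dif X(t)=A^*X(t)\,\dif t+B^*\,\dif L(t),\qquad t\ge0.
\end{equation}
The model is called \textsl{irreducible} if $A(\lambda)$ and $B(\lambda)$ are left coprime. For $p=1$ the process $Y$ is a multivariate Ornstein-Uhlenbeck process.

Our purpose is to decide when $Y$ is a sum of $d$-dimensional Ornstein-Uhlenbeck processes, and how many of them are needed. For $d=1$, Brockwell, Davis and Yang~\cite[Proposition 2]{BDY} obtain $p$ complex-valued summands if the zeros of $A(\lambda)$ are distinct and have negative real parts. A multiple pole of $F$ is an obstruction in this case, because it puts a polynomial factor into the kernel (cf.\ Brockwell and Lindner~\cite{BL}). For general $d$, Schlemm and Stelzer~\cite[Proposition 5.1]{SS} obtain $pd$ summands if $A^*$ has distinct eigenvalues. The closest result to ours, and the most general one that we know for $p$ summands, is due to Fasen-Hartmann and Scholz~\cite[Theorem 3.1]{FS}. They show that $p$ complex-valued summands suffice if the model is irreducible and $A(\lambda)$ has a complete set of regular right solvents. These are $p$ matrix roots of $A(\lambda)$ whose spectra partition the spectrum of $A^*$, and they serve as the drift matrices.

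We show that solvents are not the deciding factor. Under a non-degeneracy condition on $L$ and a controllability condition on $X(0)$ (Assumption~\ref{A}), $Y$ is a finite sum of complex-valued Ornstein-Uhlenbeck processes exactly when every pole of $F$ has order at most $d$. For real-valued summands, which are not considered in the papers above, the non-real poles must in addition have order at most $d/2$. This is Theorem~\ref{thm:exist}, which also determines the least number of summands of each model up to a factor of two.

In general $p$ summands are not enough. Theorem~\ref{thm:sharp} gives the exact maximum, over all decomposable MCARMA$(p,q)$ models in dimension $d$, of the least number of summands. For $p\ge2$ and $d=2$ it is $\lceil 3p/2\rceil$ in the complex case and $2p$ in the real case. In every dimension it is at most $4p-2$, and for $p\ge2$ this dimension-free bound is attained once $d\ge8p-4$. The irreducible models which need only $p$ summands are characterized in Proposition~\ref{prop:p}; they include those of~\cite{FS}.

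On the algebraic side, we have to write $F$ as a sum of terms $(\lambda I_d-R_k)^{-1}F_k$. The expansions of this kind that we know take solvents for the $R_k$. Complete sets of solvents and their Vandermonde matrices are studied by Markus and Mereutsa~\cite{MM} and by Dennis, Traub and Weber~\cite{DTW}, and the resulting expansion is given by Tsay and Shieh~\cite{TS}. For repeated solvents, Shieh, Chang and McInnis~\cite{SCM} use higher powers of $(\lambda I_d-R_k)^{-1}$, which are not transfer functions of Ornstein-Uhlenbeck processes. A set of $p$ solvents with non-singular Vandermonde matrix shares out the Jordan chains of $A^*$ among its members; see Kurbatov and Kurbatova~\cite[Section 4]{KK} for $p=2$ and for examples where no such set exists. We keep the idea of distributing Jordan blocks, but we let one block contribute to two summands which partly cancel. The $R_k$ then need not be solvents, and counting them becomes a bin packing problem. The sampled process, which is the second topic of~\cite{FS}, is not studied here.

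Section~\ref{sec:prelim} collects what we need about rational matrix functions. Section~\ref{sec:results} contains the main results with their proofs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\K$ is $\R$ or $\C$, and $e_1,\ldots,e_d$ are the unit vectors of $\K^d$. We write $\lambda-R$ for $\lambda I-R$, and $\col(M_j)_j$ for a block column matrix. A matrix $R\in\K^{d\times d}$ is a \textsl{right solvent} of $A(\lambda)$ if $R^p+A_1R^{p-1}+\ldots+A_p=0$.

A \textsl{realization} of $F$ over $\K$ is a triple $(C,J,G)$ of matrices over $\K$ with $F(\lambda)=C(\lambda-J)^{-1}G$. It is \textsl{minimal} if the state matrix $J$ has the least possible size. We use the following standard facts (see Kailath~\cite[Chapter 6]{K}).
\begin{itemize}
\item A realization is minimal if and only if it is controllable and observable. Any two minimal realizations are similar.
\item A minimal realization arises from an arbitrary one by restricting to the controllable subspace and factoring out the unobservable part.
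\item In a minimal realization the eigenvalues of $J$ are the poles of $F$, and the order of a pole is the size of the largest Jordan block belonging to it.
\item The realization $(C^*,A^*,B^*)$ of $F$ is minimal if and only if $A(\lambda)$ and $B(\lambda)$ are left coprime. This holds if and only if $[A(z),B(z)]$ has rank $d$ for all $z\in\C$, and if and only if $AU+BV=I_d$ for some real polynomial matrices $U,V$.
\end{itemize}
Let $\mathcal X\subseteq\R^{pd}$ be the controllable subspace, which is spanned by the columns of $(A^*)^jB^*$, $j\ge0$. Since $\col(C^*(A^*)^j)_{j=0}^{p-1}=I_{pd}$, the restriction of $(C^*,A^*,B^*)$ to $\mathcal X$ is minimal. Hence in every minimal realization $(C,J,G)$ the size of $J$ is at most $pd$, and
\begin{equation}\label{obs}
\col(CJ^j)_{j=0}^{p-1}\quad\text{has full column rank.}
\end{equation}

We take $J$ in Jordan form over $\K$ and call its Jordan blocks the \textsl{$\K$-blocks} of $F$. For $\K=\R$, two conjugate non-real Jordan blocks of size $s$ form one $\R$-block of size $2s$. Thus all $\K$-blocks have size at most $d$ if and only if the following condition $(\mathrm P_\K)$ holds.
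\begin{itemize}
\item[$(\mathrm P_\C)$] Every pole of $F$ has order at most $d$.
\item[$(\mathrm P_\R)$] Every real pole of $F$ has order at most $d$, and every non-real pole has order at most $d/2$.
\end{itemize}

\begin{definition}\mbox{}
\begin{enumerate}[(a)]
\item $N_\K(F)$ is the least $N$ for which there are $R_k\in\K^{d\times d}$ and $F_k\in\K^{d\times m}$ with
\begin{equation}\label{exp}
F(\lambda)=\sum_{k=1}^N(\lambda-R_k)^{-1}F_k.
\end{equation}
If there is no such $N$, then $N_\K(F):=\infty$.
\item A \textsl{group} is a non-empty set of $\K$-blocks whose total size is at most $d$. Under $(\mathrm P_\K)$, the \textsl{packing number} $b_\K(F)$ is the least number of groups into which the $\K$-blocks can be partitioned.
\end{enumerate}
\end{definition}

After reordering the blocks, a partition into $c$ groups gives $J=\diag(J_1,\ldots,J_c)$ and
\begin{equation}\label{groups}
F(\lambda)=\sum_{i=1}^cC_i(\lambda-J_i)^{-1}G_i,\qquad J_i\in\K^{t_i\times t_i},\quad t_i\le d.
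\end{equation}
The first lemma tells when such a term has the form required in \eqref{exp}.

\begin{lemma}\label{lem:rank}
Let $P\in\K^{d\times t}$ have full column rank, $T\in\K^{t\times t}$ and $H\in\K^{t\times m}$. Then $P(\lambda-T)^{-1}H=(\lambda-R)^{-1}PH$ for some $R\in\K^{d\times d}$.
\end{lemma}
\begin{proof}
Let $P^+$ be a left inverse of $P$ and put $R:=PTP^+$. Then $(\lambda-R)P=P(\lambda-T)$.
\end{proof}

We will often use that finitely many non-zero polynomials over $\K$, in any number of variables, are simultaneously non-zero at some point.

\begin{lemma}\label{lem:b}
$N_\K(F)<\infty$ if and only if $(\mathrm P_\K)$ holds. In this case $b_\K(F)\le N_\K(F)\le2b_\K(F)$.
\end{lemma}
\begin{proof}
Assume $(\mathrm P_\K)$ and take \eqref{groups} with $c=b_\K(F)$. Choose $Z_i\in\K^{d\times t_i}$ such that $Z_i$ and $C_i-Z_i$ both have full column rank. Writing $C_i=Z_i+(C_i-Z_i)$ and applying Lemma~\ref{lem:rank} gives \eqref{exp} with $N=2c$.

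Conversely, \eqref{exp} is a realization with state matrix $R^*=\diag(R_1,\ldots,R_N)$. So $J$ is similar to the map induced by $R^*$ on a quotient of invariant subspaces. For a matrix $T$, an irreducible $\varphi\in\K[\lambda]$ and $j\ge1$, the number of elementary divisors $\varphi^l$ of $T$ with $l\ge j$ is
\[
\dim\big(\ker\varphi(T)\cap\im\varphi(T)^{j-1}\big)/\deg\varphi.
\]
This number does not increase under restriction to an invariant subspace. By transposition, it does not increase under passage to a quotient either. Therefore the Jordan blocks of $J$ over $\K$ can be mapped injectively to Jordan blocks of $R_1,\ldots,R_N$ of at least the same size. The blocks mapped into one $R_k$ have total size at most $d$. This gives $(\mathrm P_\K)$ and $b_\K(F)\le N$.
\end{proof}

In an irreducible model the moving average polynomial plays no role.

\begin{lemma}\label{lem:B}
If $A(\lambda)$ and $B(\lambda)$ are left coprime, then $N_\K(A^{-1}B)=N_\K(A^{-1})$.
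\end{lemma}
\begin{proof}
For a real polynomial matrix $V(\lambda)=\sum_jV_j\lambda^j$, the strictly proper part of $(\lambda-R_k)^{-1}F_kV(\lambda)$ is $(\lambda-R_k)^{-1}\sum_jR_k^jF_kV_j$. Hence $N_\K$ does not increase if we multiply from the right by $V$ and take the strictly proper part. This gives $N_\K(A^{-1}B)\le N_\K(A^{-1})$. The reverse inequality follows in the same way from $A^{-1}=U+(A^{-1}B)V$, where $AU+BV=I_d$.
\end{proof}

\section{Results}\label{sec:results}

All statements about the process $Y$ are made under the following condition.

\begin{assumption}\label{A}
$Y$ is given by \eqref{ss} with $X(0)\in\mathcal X$ almost surely, and there is no $w\in\R^m\setminus\{0\}$ for which $w^\top L$ is deterministic.
\end{assumption}

For an irreducible model $\mathcal X=\R^{pd}$, so that every initial value is allowed. The condition on $L$ is used only for necessity and for lower bounds. No moments are required. To make the lower bounds as strong as possible, we let each summand have its own noise.

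\begin{definition}
We call $Y$ a \textsl{sum of $N$ Ornstein-Uhlenbeck processes over $\K$} if, almost surely, $Y(t)=\sum_{k=1}^NY_k(t)$ for all $t\ge0$, where
\[
Y_k(t)=\e^{R_kt}Y_k(0)+\int_0^t\e^{R_k(t-u)}\,\dif L_k(u).
\]
Here $R_k\in\K^{d\times d}$, both $Y_k(0)$ and $L_k$ take values in $\K^d$, and $(L,L_1,\ldots,L_N)$ is a L\'evy process, possibly on an extension of the probability space.
\end{definition}

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{A}, $Y$ is a finite sum of Ornstein-Uhlenbeck processes over $\K$ if and only if $(\mathrm P_\K)$ holds. In this case the least number of summands is $N_\K(F)$, and
\[
b_\K(F)\le N_\K(F)\le 2b_\K(F).
\]
The least number is attained with $L_k=F_kL$, where $R_k$ and $F_k$ come from a shortest expansion \eqref{exp}.
\end{theorem}

\begin{proof}
Put $g(t):=C^*\e^{A^*t}B^*$, so that $Y(t)=C^*\e^{A^*t}X(0)+\int_0^tg(t-u)\,\dif L(u)$. By Laplace transformation, \eqref{exp} is equivalent to
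\begin{equation}\label{kernel}
g(t)=\sum_{k=1}^N\e^{R_kt}F_k,\qquad t\ge0.
\end{equation}
In view of Lemma~\ref{lem:b}, it suffices to show that $Y$ is a sum of $N$ Ornstein-Uhlenbeck processes over $\K$ if and only if \eqref{kernel} holds for some $R_k,F_k$ over $\K$.

Assume \eqref{kernel}. Since $X(0)\in\mathcal X$, we have $X(0)=\sum_{j<pd}(A^*)^jB^*\xi_j$, where the $\xi_j\in\R^m$ are linear functions of $X(0)$. Then
\[
C^*\e^{A^*t}X(0)=\sum_{j<pd}g^{(j)}(t)\xi_j=\sum_{k=1}^N\e^{R_kt}Y_k(0)\qquad\text{with}\quad Y_k(0):=\sum_{j<pd}R_k^jF_k\xi_j.
\]
Together with $L_k:=F_kL$ this gives the representation.

Conversely, let $Y=\sum_{k=1}^NY_k$. We regard $\Lambda:=(L,L_1,\ldots,L_N)$ as a L\'evy process in a real Euclidean space $\mathcal E$. Let $\mathcal D\subseteq\mathcal E$ be the subspace of those $w$ for which $w^\top\Lambda$ is deterministic. Define real-linear maps on $\mathcal E$ by
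\[
\Psi(t)(x,z_1,\ldots,z_N):=g(t)x-\sum_{k=1}^N\e^{R_kt}z_k.
\]
Then $\int_0^t\Psi(t-u)\,\dif\Lambda(u)=\sum_k\e^{R_kt}Y_k(0)-C^*\e^{A^*t}X(0)$ has infinitely differentiable paths. Let $\psi(t)^\top$ be a real coordinate of $\Psi(t)$, and put $W_j(t):=\int_0^t\psi^{(j)}(t-u)^\top\dif\Lambda(u)$. Integration by parts gives
\[
W_j(t)=\psi^{(j)}(0)^\top\Lambda(t)+\int_0^tW_{j+1}(u)\,\dif u.
\]
Suppose that $W_j$ has smooth paths, as is the case for $j=0$. Then the L\'evy process $\psi^{(j)}(0)^\top\Lambda$ is continuous and of finite variation, so it is a deterministic linear function. Consequently $\psi^{(j)}(0)\in\mathcal D$, and the c\`adl\`ag process $W_{j+1}$ is smooth as well. By induction and analyticity, $\psi(t)\in\mathcal D$ for all $t$. Thus $\Psi(t)$ vanishes on $\mathcal D^\perp$.

By Assumption~\ref{A}, $\mathcal D$ contains no vector $(w,0,\ldots,0)$ with $w\neq0$. Hence the projection of $\mathcal D^\perp$ to the first factor $\R^m$ is onto. It has a linear right inverse $x\mapsto(x,F_1x,\ldots,F_Nx)$ with $F_k\in\K^{d\times m}$. Inserting this vector into $\Psi(t)$ gives \eqref{kernel}.
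\end{proof}

\begin{remark}
For $d=1$, condition $(\mathrm P_\C)$ is the classical requirement of simple poles. For $d\ge2$, simple poles already imply $(\mathrm P_\R)$, so that complex-valued summands can then be avoided.
\end{remark}

Stationarity of the summands costs no additional terms.

\begin{corollary}\label{cor:stat}
Let $L$ be two-sided with $\E[\log\max(1,\|L(1)\|)]<\infty$, let all eigenvalues of $A^*$ have negative real parts, and assume $(\mathrm P_\K)$. Then there is an expansion \eqref{exp} with $N=N_\K(F)$ in which all eigenvalues of all $R_k$ have negative real parts, and the stationary MCARMA process satisfies
\[
Y(t)=\sum_{k=1}^N\int_{-\infty}^t\e^{R_k(t-u)}F_k\,\dif L(u),\qquad t\in\R.
\]
If $L(1)$ has a finite covariance matrix $\Sigma_L$, then for $l\ge0$,
\[
\Cov(Y(t+l),Y(t))=\sum_{k=1}^N\e^{R_kl}\int_0^\infty\e^{R_ku}F_k\Sigma_Lg(u)^\top\dif u.
\]
\end{corollary}
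\begin{proof}
Take a shortest expansion. Let $\Pi_k\in\K^{d\times d}$ be the spectral projection of $R_k$ for the open left half-plane. All poles of $F$ lie in that half-plane, so the uniqueness of partial fractions gives $F(\lambda)=\sum_k(\lambda-R_k)^{-1}\Pi_kF_k$. We may therefore replace $F_k$ by $\Pi_kF_k$ and $R_k$ by $R_k\Pi_k-(I_d-\Pi_k)$. The integrals then exist by Sato and Yamazato~\cite[Theorem 4.1]{SY}. Both formulas follow from \eqref{kernel} and $Y(t)=\int_{-\infty}^tg(t-u)\,\dif L(u)$.
\end{proof}

The stationary state $X(0)=\int_{-\infty}^0\e^{-A^*u}B^*\,\dif L(u)$ lies in $\mathcal X$. So for non-degenerate $L$, the necessity part of Theorem~\ref{thm:exist} applies to the stationary process too. We turn to the question of when $p$ summands suffice.

\begin{proposition}\label{prop:p}\mbox{}
\begin{enumerate}[(a)]
\item Let the model be irreducible. Then $N_\K(F)\ge p$. Equality holds if and only if $A^*$ is similar to $\diag(R_1,\ldots,R_p)$ for some right solvents $R_k\in\K^{d\times d}$ of $A(\lambda)$, not necessarily distinct.
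\item If all poles of $F$ are simple and lie in $\K$, then $N_\K(F)\le p$, whether or not the model is irreducible.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) An expansion \eqref{exp} is a realization of size $Nd$, so $N\ge p$. If $N=p$, it is minimal and hence similar to $(C^*,A^*,B^*)$. So there is a non-singular $T=[T_1,\ldots,T_p]$ with $A^*T_k=T_kR_k$ and $C^*T_k=I_d$. Then $C^*(A^*)^jT_k=R_k^j$. The identity $C^*(A^*)^p+A_1C^*(A^*)^{p-1}+\ldots+A_pC^*=0$ now shows that $R_k$ is a right solvent.

Conversely, let $R^*=\diag(R_1,\ldots,R_p)$ consist of right solvents, and let $A^*S=SR^*$ with $S=[S_1,\ldots,S_p]$ non-singular over $\K$. The block Vandermonde matrix $V$, with block columns $\col(R_k^j)_{j=0}^{p-1}$, may be singular, but it satisfies $A^*V=VR^*$. For all but finitely many $z\in\K$, the matrices $T:=V+zS$ and $P_k:=I_d+zC^*S_k$ are all non-singular. Then $F(\lambda)=[P_1,\ldots,P_p](\lambda-R^*)^{-1}T^{-1}B^*$, and Lemma~\ref{lem:rank} gives $N_\K(F)\le p$.

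(b) We follow the argument by which Dennis, Traub and Weber~\cite[Section 4]{DTW} construct solvents. The matrix $J$ is diagonal. By \eqref{obs} we can select rows of $\col(CJ^j)_{j=0}^{p-1}$ which form a non-singular square matrix. Laplace expansion along its row blocks gives a partition of the columns into sets $\mathcal S_0,\ldots,\mathcal S_{p-1}$, possibly empty, such that the columns of $CJ^j$ indexed by $\mathcal S_j$ are linearly independent. They are multiples of the corresponding columns of $C$, which are therefore independent as well. Now apply Lemma~\ref{lem:rank} to each non-empty $\mathcal S_j$.
\end{proof}

Under the assumptions of \cite[Theorem 3.1]{FS} the matrix $V$ is non-singular, so that part (a) applies. The following models are irreducible but violate those assumptions.

\begin{example}\label{ex}
Let $p=d=m=2$ and $B(\lambda)=I_2$, and write $E_{ij}:=e_ie_j^\top$.
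\begin{enumerate}[(a)]
\item For $A(\lambda)=(\lambda+1)^2I_2$, the expansion \eqref{exp} holds with
\[
R_1=E_{12}-I_2,\qquad R_2=E_{21}-I_2,\qquad F_1=-F_2=E_{21}-E_{12}.
\]
So $Y$ is a sum of two real bivariate Ornstein-Uhlenbeck processes, although neither component is a finite sum of univariate ones. Here $-I_2$ is a double solvent. A repeated solvent therefore does not exclude a representation (compare \cite[Remark 3.4(b)]{FS}).
\item For $A(\lambda)=\diag((\lambda+1)^2,(\lambda+2)^2)$, the expansion holds with
\begin{gather*}
R_1=E_{12}-I_2,\qquad R_2=E_{21}-2I_2,\qquad R_3=\diag(-2,-1),\\
F_1=E_{21},\qquad F_2=E_{12},\qquad F_3=-E_{12}-E_{21}.
\end{gather*}
Neither $R_1$ nor $R_2$ is a solvent. By Lemma~\ref{lem:two}(a) below, two summands are not enough.
\item For $A(\lambda)=(\lambda+1)^2I_2-E_{12}$ the pole $-1$ has order four, and no finite number of summands is enough.
\end{enumerate}
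\end{example}

Our last goal is the exact worst case for $N_\K(F)$. We prepare it by three lemmas. The first one refines the splitting used in Lemma~\ref{lem:b}. A term $P(\lambda-T)^{-1}H$ with $P\in\K^{d\times t}$ will be called a \textsl{piece} $(P,T,H)$ of size $t$. The $i$-th term of \eqref{groups} can be written as a sum of two pieces in the following ways.
\begin{itemize}
\item \textsl{Long split.} For a variable $Z_i\in\K^{d\times t_i}$, take the pieces $(Z_i,J_i,G_i)$ and $(C_i-Z_i,J_i,G_i)$. Both have size $t_i$ and are called \textsl{free}.
\item \textsl{Short split.} Suppose that $J_i$ has an eigenvalue in $\K$. This is always true if $\K=\C$ or $t_i$ is odd. Order the basis so that its first vector is an eigenvector. Then $\pi:=[0,I_{t_i-1}]$ satisfies $\pi J_i=J_i'\pi$ for some $J_i'$. For a variable $Z_i\in\K^{d\times(t_i-1)}$, take the \textsl{anchored} piece $(C_i-Z_i\pi,J_i,G_i)$ of size $t_i$ and the \textsl{free} piece $(Z_i,J_i',\pi G_i)$ of size $t_i-1$. The latter is omitted if $t_i=1$.
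\end{itemize}
The pieces of a short split have the right sum because $\pi(\lambda-J_i)^{-1}=(\lambda-J_i')^{-1}\pi$. The first column of $C_i-Z_i\pi$ does not depend on $Z_i$, and we call it the \textsl{anchor}. It is non-zero by \eqref{obs}.

\begin{lemma}\label{lem:pack}
Split every group of a partition in one of these two ways. Suppose that the pieces can be distributed over $N$ bins such that, in each bin, the sizes sum to at most $d$, the pieces come from different groups, and the anchors are linearly independent. Then $N_\K(F)\le N$.
\end{lemma}
\begin{proof}
The pieces in bin $k$ sum to $P_k(\lambda-T_k)^{-1}H_k$, where $T_k$ is block diagonal and $P_k$ has at most $d$ columns. The pieces involve different variables $Z_i$. So the columns of $P_k$ other than the anchors can be given arbitrary values, and some maximal minor of $P_k$ is a non-zero polynomial in the entries of the $Z_i$. Choose the $Z_i$ so that none of these minors vanishes, and apply Lemma~\ref{lem:rank}.
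\end{proof}

The second lemma shows that such splittings can be unavoidable. Let $\mu_k(z)$ be the algebraic multiplicity of $z$ as an eigenvalue of $R_k$.

\begin{lemma}\label{lem:two}
Assume \eqref{exp}, and let $\sum_{j=1}^sH_j(\lambda-z)^{-j}$ with $H_s\ne0$ be the principal part of $F$ at $z$.
\begin{enumerate}[(a)]
\item If $s\ge2$ and $H_{s-1}=0$, then $\mu_k(z)\ge s$ and $\mu_{k'}(z)\ge s-1$ for some $k\ne k'$.
\item If $\K=\R$, $z\notin\R$ and $H_s$ is a complex multiple of a real matrix, then $\mu_k(z)=\mu_k(\bar z)\ge s$ for at least two indices $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H_{k,j}$ be the coefficient of $(\lambda-z)^{-j}$ in the Laurent series of the $k$-th summand, and let $o_k\le\mu_k(z)$ be the order of its pole at $z$. Multiplying the series by $\lambda-R_k$ gives
\[
H_{k,j+1}=(R_k-z)H_{k,j},\qquad j\ge1.
\]
There is an index $k$ with $o_k\ge s$.

(a) If $o_{k'}<s-1$ for all $k'\ne k$, then $H_{k,s-1}=0$ and $H_{k,s}=H_s\neq0$. This contradicts the recursion.

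(b) If $o_{k'}<s$ for all $k'\ne k$, then $H_{k,s}=H_s$ and $H_{k,s+1}=0$. So the real matrix $R_k$ has a real eigenvector for the non-real eigenvalue $z$, which is impossible.
\end{proof}

The third lemma produces many poles of these two kinds within the prescribed order $p$.

\begin{lemma}\label{lem:models}
Let $p,d\ge2$, and let $s_1,\ldots,s_r\ge2$ be integers with $\sum_is_i\le pd$. Assume that either $s_1,\ldots,s_{r-1}\ge3$ or $s_1=\ldots=s_r=2$.
\begin{enumerate}[(a)]
\item There is an irreducible model with autoregressive order $p$, dimension $d$ and $m=1$ whose transfer function has distinct real poles of orders $s_1,\ldots,s_r$, each as in Lemma~\ref{lem:two}(a).
\item If all $s_i$ are even, there is also such a model with $r$ distinct conjugate pairs of non-real poles of orders $s_1/2,\ldots,s_r/2$ instead, each as in Lemma~\ref{lem:two}(b).
\end{enumerate}
In both cases all further poles are real and simple.
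\end{lemma}
\begin{proof}
Let $\mathcal U$ be the $pd$-dimensional space of real polynomial rows $u=(u_1,\ldots,u_d)$ of degree less than $p$. For pairwise coprime monic $Q_i\in\R[\lambda]$ and columns $x_i\in\R[\lambda]^d$ with $\deg x_i<\deg Q_i$, consider the property
\begin{equation}\label{onto}
\mathcal U\to\bigoplus_i\R[\lambda]/(Q_i),\qquad u\mapsto(ux_i\bmod Q_i)_i,\qquad\text{is onto.}
\end{equation}

\emph{Step 1.} We achieve \eqref{onto} with $Q_i=(\lambda-a_i)^{s_i}$ and $x_i=v_i+(\lambda-a_i)^2w_i$, where the $a_i\in\R$ are distinct, $v_i\in\R^d\setminus\{0\}$ and $w_i\in\R[\lambda]^d$.

Suppose first that $s_1,\ldots,s_{r-1}\ge3$, or that all $s_i=2$ and $p$ is even. Enter $s_1$ copies of the symbol $1$, then $s_2$ copies of $2$, and so on, row by row into a $d\times p$ array. Whenever the first copy of a symbol $i$ is in the last column, exchange the second copy of $i$ with the last copy of $i-1$. This never happens if all $s_i=2$ and $p$ is even. Otherwise $s_{i-1}\ge3$, so the last copy of $i-1$ is not one of its first two, and the exchanges involve disjoint cells. Afterwards, the top row containing a symbol contains it at least twice.

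Let $c_{ij}$ be the number of copies of $i$ above row $j$, for $j=1,\ldots,d+1$. Take any distinct real $a_i$ and put
\[
x_i:=\sum_{j:\ \text{row $j$ contains $i$}}(\lambda-a_i)^{c_{ij}}e_j.
\]
This has the required form. Let $\mathcal M_j$ be the set of tuples whose $i$-th entry is divisible by $(\lambda-a_i)^{c_{ij}}$ for every $i$. Then $\mathcal M_1$ is the whole target space in \eqref{onto}, and $\mathcal M_{d+1}=0$. The row $u=fe_j^\top$ is mapped into $\mathcal M_j$. Its class in $\mathcal M_j/\mathcal M_{j+1}$ is given by the remainders of $f$ modulo $(\lambda-a_i)^{c_{i,j+1}-c_{ij}}$. These exponents sum to at most $p$, so by Hermite interpolation every class occurs. This proves \eqref{onto}.

It remains to treat the case where all $s_i=2$ and $p$ is odd. Deleting indices preserves \eqref{onto}, so we may take $r=\lfloor pd/2\rfloor$. To each coordinate $j$ assign $(p-1)/2$ points $a_i$ with $x_i=e_j$, all points being distinct. Let $f_j$ be the monic polynomial of degree $p-1$ with these points as double zeros. To each pair $(j,j+1)$ with $j<d$ odd assign one new point $a_i$ with $x_i=e_j+e_{j+1}$. We choose it so that the Wronskian of $f_j$ and $f_{j+1}$ does not vanish there, which is possible since they are not proportional. This gives $r$ points in total.

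The map in \eqref{onto} is now a direct sum over the pairs and, for odd $d$, the last coordinate. The part belonging to a pair maps between spaces of dimension $2p$. An element of its kernel has the form $(\alpha f_j,\alpha'f_{j+1})$, where $\alpha f_j+\alpha'f_{j+1}$ has a double zero at the new point. Hence $\alpha=\alpha'=0$, and this part is bijective. The part belonging to an unpaired coordinate is onto by Hermite interpolation.

\emph{Step 2.} For part (b), replace $Q_i$ and $x_i$ by
\[
\big((\lambda-a_i)^2+\varepsilon^2\big)^{s_i/2}\qquad\text{and}\qquad v_i+\big((\lambda-a_i)^2+\varepsilon^2\big)w_i.
\]
The coefficients of the remainders in \eqref{onto} depend continuously on $\varepsilon$. So \eqref{onto} still holds for small $\varepsilon>0$, and we fix such an $\varepsilon$.

\emph{Step 3.} If $\sum_i\deg Q_i<pd$, the kernel of the map in \eqref{onto} contains some $u\ne0$. Choose $j$ and a real $a$, not a zero of any $Q_i$, with $u_j(a)\ne0$. Adding $Q=\lambda-a$ and $x=e_j$ to our list preserves \eqref{onto}. We repeat this until $\sum_i\deg Q_i=pd$, and put $F:=\sum_ix_i/Q_i$. By the form of the $x_i$, the poles of $F$ are as asserted.

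By \eqref{onto}, for every $j$ there is $u^{[j]}\in\mathcal U$ with $(\lambda^pe_j^\top+u^{[j]})x_i\equiv0\pmod{Q_i}$ for all $i$. The rows $\lambda^pe_j^\top+u^{[j]}$ form a real monic $A(\lambda)$ of degree $p$. Then $B:=AF$ is a polynomial, and its degree is less than $p$ because $F$ is strictly proper. The orders of the poles of $F$ sum to $pd$. Hence $(C^*,A^*,B^*)$ is minimal, and the model is irreducible.
\end{proof}

We can now state the sharp bound. Put
\[
\kappa:=\lfloor d/2\rfloor+2,\qquad\tau:=2\lfloor d/4\rfloor+2,
\]
so that $\tau$ is the least even integer greater than $d/2$. If $p=1$ or $d=1$, let $M_\C(p,d):=M_\R(p,d):=p$. For $p,d\ge2$ let
\begin{align*}
M_\C(p,d)&:=\begin{cases}
\lceil 3p/2\rceil,& d=2,\\[2pt]
\lfloor pd/\kappa\rfloor+\lfloor (pd+1)/\kappa\rfloor,& d\ge3\text{ odd},\\[2pt]
\lfloor (pd+1)/\kappa\rfloor+\lfloor (pd+3)/\kappa\rfloor,& d\ge4\text{ even},
\end{cases}\\[4pt]
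M_\R(p,d)&:=2+2\lceil (p-1)d/\tau\rceil.
\end{align*}

\begin{theorem}\label{thm:sharp}
Let $p>q\ge0$ and $d,m\ge1$.
\begin{enumerate}[(a)]
\item Every $d$-dimensional MCARMA$(p,q)$ process satisfying Assumption~\ref{A} and $(\mathrm P_\K)$ is a sum of at most $M_\K(p,d)$ Ornstein-Uhlenbeck processes over $\K$.
\item There is an irreducible model with these $p,q,d,m$, in which all eigenvalues of $A^*$ have negative real parts, such that $N_\K(F)=M_\K(p,d)$. Hence the bound in (a) cannot be lowered, even for stationary processes.
\item $M_\K(p,d)\le4p-2$, with equality if $p\ge2$ and $d\ge8p-4$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exist} we only have to deal with $N_\K(F)$. For $p=1$ we have $N_\K(F)=1$. For $d=1$, under $(\mathrm P_\K)$, $N_\K(F)$ is the number of poles. This is at most $p$, with equality for an irreducible model with $p$ distinct negative poles. So let $p,d\ge2$ and write $\nu:=pd$. For $d\ge3$ we have $\kappa\le d$ and $\nu\ge2\kappa$.

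We will use the following implication for integers $k,l\ge0$ and $\kappa\ge4$:
\begin{equation}\label{ineq}
x\ge k\kappa+l(\kappa-1)\quad\Longrightarrow\quad 2k+\Big\lceil\frac{3l}2\Big\rceil\le\Big\lfloor\frac{x+1}\kappa\Big\rfloor+\Big\lfloor\frac{x+3}\kappa\Big\rfloor.
\end{equation}
Indeed, $\lfloor y/\kappa\rfloor\ge\lfloor y/4\rfloor$ for $y\le3$. So the right-hand side is at least
\[
2(k+l)+\Big\lfloor\frac{1-l}4\Big\rfloor+\Big\lfloor\frac{3-l}4\Big\rfloor=2(k+l)+\Big\lfloor\frac{1-l}2\Big\rfloor=2k+\Big\lceil\frac{3l}2\Big\rceil.
\]

(a) We construct distributions as in Lemma~\ref{lem:pack}. Except in Step 1, no bin will contain more than one anchor. We use three ways of packing.
\begin{enumerate}[(i)]
\item A group fits into two bins, by a long split.
\item Two groups of sizes $t$ and $t'$ with $t+t'=d+1$ fit into two bins together, if both admit short splits. The anchored piece of each is put with the free piece of the other.
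\item If $d$ is even, then $l$ groups of size $\kappa-1=d/2+1$ which admit short splits fit into $\lceil3l/2\rceil$ bins. Each anchored piece gets its own bin, and the free pieces are paired.
\end{enumerate}

\emph{Step 1: $\K=\C$ and $d=2$.} Let every block be a group, and use short splits. Suppose there are $n_1$ blocks of size one and $n_2$ of size two, so that $n_1+2n_2\le2p$. The anchored pieces of size two fill $n_2$ bins. There remain $n_1$ anchored and $n_2$ free pieces of size one.

Let $n_0$ be the largest number of these $n_1$ anchors which lie on one line $\ell\subset\C^2$. The matrix in \eqref{obs} maps the corresponding eigenvectors to independent vectors in $\ell^p$. So $n_0\le\min(p,n_1)$. List the remaining pieces so that parallel anchors are consecutive, and deal them cyclically into $\max(n_0,\lceil(n_1+n_2)/2\rceil)$ bins. No bin receives more than two pieces, or two parallel anchors. The claim follows from
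\[
n_2+n_0\le n_2+\frac{n_1+p}2\le\frac{3p}2,\qquad n_2+\frac{n_1+n_2}2\le p+\frac{n_2}2\le\frac{3p}2.
\]

\emph{Step 2: $\K=\C$ and $d\ge3$.} Partition the blocks into as few \textsl{classes} as possible, each of total size at most $d+1$. Let $t_1\ge\ldots\ge t_c$ be the sizes of the classes. Any two of them sum to at least $d+2$, and $\sum_it_i\le\nu$. A class of size at most $d$ is a group. A class of size $d+1$ has at least two blocks, and we divide it into two groups. By (i) and (ii), every class fits into two bins. Since $M_\C(p,d)\ge4$, we may assume $c\ge3$.

Let $d$ be odd, so that $d+2=2\kappa-1$. Then $t_{c-1}\ge\kappa$ and $\nu\ge c\kappa-1$. If $\nu\ge c\kappa$, then $2c\le M_\C(p,d)$. If $\nu=c\kappa-1$, then $t_1=\ldots=t_{c-1}=\kappa$ and $t_c=\kappa-1$. Under short splits, the free pieces of the last two classes have total size $2\kappa-3=d$ and can share a bin. So $2c-1=M_\C(p,d)$ bins suffice.

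Let $d$ be even, so that $d+2=2\kappa-2$. Suppose first that $t_c\ge\kappa-1$, with $l$ classes of size $\kappa-1$ and $k$ larger ones. By (iii), $2k+\lceil3l/2\rceil$ bins suffice, and \eqref{ineq} with $x=\nu$ gives the claim. Suppose now that $t_c\le\kappa-2$. Then $t_{c-1}\ge\kappa$ and $\nu\ge c\kappa-2$. If $\nu\ge c\kappa-1$, then $2c\le M_\C(p,d)$. If $\nu=c\kappa-2$, then $t_1=\ldots=t_{c-1}=\kappa$ and $t_c=\kappa-2$. The free pieces of the last two classes again have total size $d$, and $2c-1=M_\C(p,d)$ bins suffice.

\emph{Step 3: $\K=\R$.} Call a partition of the blocks into $c$ classes \textsl{good} if each class fits into two bins, any two class sizes sum to more than $d$, and at most one class has size less than $\tau$. If $c\ge2$, then $(c-2)\tau+d<pd$, that is, $c-1\le\lceil(p-1)d/\tau\rceil$. So a good partition yields $2c\le M_\R(p,d)$ bins, and this is also true for $c=1$.

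Take a partition into $b_\R(F)$ groups. Any two sizes sum to more than $d$, so at most one size is less than $\kappa-1$. If $d\equiv2,3\pmod4$, then $\tau=\kappa-1$ and the partition is good. Otherwise $\tau=\kappa$ and $\kappa-1$ is odd, so the groups of size $\kappa-1$ admit short splits. Let $l$ be their number, and let $k$ be the number of larger groups. If $l=0$, the partition is good. So let $l\ge1$.

If $d\equiv1\pmod4$, then $\kappa-1=(d+1)/2$ and no group is smaller. Join the groups of size $\kappa-1$ in pairs, leaving at most one over. By (ii) the resulting partition is good.

If $d\equiv0\pmod4$, then $d=2\kappa-4$ and $M_\R(p,d)=2\lfloor(\nu+3)/\kappa\rfloor$. If no group is smaller than $\kappa-1$, the claim follows from (i), (iii) and \eqref{ineq}. Otherwise there is exactly one smaller group, and its size is $d/2=\kappa-2$. Give it a long split. Together with the free pieces in (iii) we then have $l+2\ge3$ free pieces of size $d/2$. They fit into $\lceil l/2\rceil+1\ge2$ bins, with the two pieces of the small group kept apart. By \eqref{ineq} with $x=\nu-\kappa+2$, the total number of bins is
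\[
2k+\Big\lceil\frac{3l}2\Big\rceil+1\le\Big\lfloor\frac{\nu+3}\kappa\Big\rfloor+\Big\lfloor\frac{\nu+5-\kappa}\kappa\Big\rfloor\le M_\R(p,d).
\]

(b) We first construct irreducible models with $m=1$ and some $q$. All $s_i$ below are at most $d$, so that $(\mathrm P_\K)$ holds. By the proof of (a), it is enough to show $N\ge M_\K(p,d)$ for every expansion \eqref{exp}.

\emph{Step 1: $\K=\C$ and $d$ odd.} Let $k:=\lfloor\nu/\kappa\rfloor$. Apply Lemma~\ref{lem:models}(a) with $k$ orders equal to $\kappa$, followed by one order $\kappa-1$ if $\kappa$ divides $\nu+1$. By Lemma~\ref{lem:two}(a), each pole of order $\kappa$ has multiplicity at least $\kappa-1>d/2$ in two of the matrices $R_1,\ldots,R_N$. The additional pole has such a multiplicity in one of them. No $d\times d$ matrix has two eigenvalues of multiplicity greater than $d/2$. Hence $N\ge M_\C(p,d)$.

\emph{Step 2: $\K=\C$ and $d$ even.} Apply Lemma~\ref{lem:models}(a) with $k$ orders equal to $\kappa$ and $l$ orders equal to $\kappa-1$, where $k$ and $l$ are chosen below. Lemma~\ref{lem:two}(a) provides $2k+l$ pairs of a pole and a summand with multiplicity greater than $d/2$, and $l$ further pairs with multiplicity at least $d/2$. A summand which occurs in a pair of the first kind occurs in no other pair, and no summand occurs in three pairs. Thus $N\ge2k+\lceil3l/2\rceil$.

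For $d=2$ take $(k,l)=(0,p)$. For $d\ge4$ let $j:=\lfloor(\nu+1)/\kappa\rfloor\ge2$, so that $M_\C(p,d)$ is $2j$ or $2j+1$. In the first case take $(k,l)=(j-1,1)$; the orders sum to $j\kappa-1\le\nu$. In the second case take $(k,l)=(j-2,3)$; the orders sum to $(j+1)\kappa-3\le\nu$. In all cases $2k+\lceil3l/2\rceil=M_\C(p,d)$.

\emph{Step 3: $\K=\R$.} Let $k:=\lceil(p-1)d/\tau\rceil$, and let $\rho$ be the least even integer greater than $d-\tau$. Then $2\le\rho\le d$ and $\tau\le d$. If $d$ is odd, then $\rho=d+1-\tau$ and $k\tau\le(p-1)d+\tau-1$. If $d$ is even, then $\rho=d+2-\tau$ and, by parity, $k\tau\le(p-1)d+\tau-2$. In both cases $k\tau+\rho\le pd$. Moreover, $\tau\ge4$ for $d\ge4$, and $\tau=\rho=2$ for $d\in\{2,3\}$.

So Lemma~\ref{lem:models}(b) applies with $s_1=\ldots=s_k=\tau$ and $s_{k+1}=\rho$. By Lemma~\ref{lem:two}(b), the $i$-th conjugate pair has total multiplicity at least $s_i$ in two summands. Since $s_i+s_{i'}>d$ for $i\ne i'$, all these summands are different. Thus $N\ge2k+2=M_\R(p,d)$.

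\emph{Step 4: stability and general $q,m$.} The substitution $\lambda\mapsto\lambda+a$ with real $a$ preserves irreducibility and $N_\K(F)$. For large $a$ it moves all zeros of $\det A(\lambda)$ into the open left half-plane. Our models are irreducible with $m=1$, so $A(z)$ has rank $d-1$ at each such zero $z$. Let the row $y_z$ span its left kernel. A real $d\times m$ polynomial $\widetilde B$ of degree $q$ is left coprime to $A$ if $y_z\widetilde B(z)\ne0$ for all these $z$. This excludes only finitely many proper subspaces of the coefficient space. For such a $\widetilde B$, Lemma~\ref{lem:B} gives $N_\K(A^{-1}\widetilde B)=N_\K(A^{-1})=M_\K(p,d)$.

(c) We have $2p\kappa\ge p(d+3)>\nu+3$, $\lceil3p/2\rceil\le4p-2$ and $(p-1)d/\tau<2p-2$. These give the upper bound. If $d\ge8p-4$, then $\tau\le\kappa\le d/2+2$ implies $\nu\ge(2p-1)\kappa$ and $(p-1)d>(2p-3)\tau$. These give equality.
\end{proof}

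\begin{remark}\mbox{}
\begin{enumerate}[(a)]
\item For second-order models the sharp bounds begin as follows.
\[
\begin{array}{c|cccccccc}
d&2&3&4&5&6&7&8&9\\ \hline
M_\C(2,d)&3&4&4&4&5&5&5&6\\
M_\R(2,d)&4&6&4&6&6&6&6&6
\end{array}
\]
Example~\ref{ex}(b) is extremal for $\K=\C$ and $p=d=2$.
\item Both inequalities in Theorem~\ref{thm:exist} are sharp. Example~\ref{ex}(a) has $N_\K(F)=b_\K(F)=2$. For $d\ge2$, the function $F(\lambda)=(\lambda+1)^{-2}e_1$ has $b_\K(F)=1$ and, by Lemma~\ref{lem:two}(a), $N_\K(F)=2$.
\end{enumerate}
\end{remark}

\end{document}
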